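# Unsupervised Learning with Few Samples per Cluster: A Noisy Birthday Bound and the Optimality of Partition Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—An observer receives $N$ noisy codewords from an unknown codebook of $M$ independent, identically distributed words. We determine when the clusters can be detected and which samples can be linked. For any channel with finite alphabets and $N\le M^{1-\delta}$, one explicit polynomial in $N$ gives the order of the sample size needed for detection. For $N=O(M)$ and clusters of bounded size, minimum partition information is an optimal similarity measure: up to an arbitrarily small relative margin, two samples can be linked exactly when a subset of their cluster containing both scores above $\log M$. For memoryless channels and codewords with i.i.d. letters, we obtain single-letter thresholds and attain them with rules that know only the blocklength and the output alphabet. For every $m$, there is such a model in which these rules succeed while every sum of $m$-wise similarities shifts by an exponentially small fraction of its standard deviation.**

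## I. Introduction

A random code sent through a noisy channel produces clustered data, with one cluster per codeword. Misra and Weissman [1] proposed this as a model of unsupervised learning. They showed that an observer who knows neither the code nor the discrete memoryless channel (DMC) can cluster the outputs at every rate below $I(X;Y)$.

Their observer sees an infinite stream. Suppose instead that data are scarce:

- F1 There are $M$ independent, identically distributed codewords, none of which is revealed.
- F2 Each sample is the channel's response to a uniformly chosen codeword.
- F3 The number $N$ of samples is at most of order $M$, and may be far smaller.

When can the observer tell that there are clusters at all, and which samples can it put together?

These questions arise in record linkage [2], where most individuals appear once, and in eavesdropping, where one first has to tell a coded transmission from noise. They also give a precise form to two issues raised in [1]. One is whether some similarity measure is optimal. The other is whether comparing more than two samples at a time is really useful. With unlimited data the whole output law is available, so it is with limited data that similarity measures can be told apart.

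### A. Detection as a Birthday Problem

Without noise, clusters reveal themselves through a repeated word after about $\sqrt M$ samples. With noise, the repetitions are hidden among chance resemblances. Evidence can then come from a few unmistakable groups, or from a slight excess of groups that individually prove nothing.

We show that for $N\le M^{1-\delta}$ these are the only sources of evidence, whatever the channel. Adding them over group sizes gives a polynomial $\Phi(N)$. Detection is impossible when $\Phi\to0$ and reliable when $\Phi\to\infty$. In the memoryless model of [1] the threshold always lies in this range of $N$, so we obtain its exact exponent at every rate. The decisive group size can be arbitrarily large.

### B. Linking and the Optimal Similarity Measure

The decoder of [1] scores a group of outputs by its *minimum partition information* (MPI). We prove that the likelihood form of this score decides, pair by pair, what can be clustered. For $N=O(M)$ and clusters of bounded size, pairs supported by a group scoring above $(1+\epsilon)\log M$ can all be found. True pairs whose groups all score below $(1-\epsilon)\log M$ form a vanishing fraction of the output of any procedure, even one that knows the channel and uses all the samples jointly.

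In the memoryless model the likelihoods need not be known. It suffices to correct the empirical MPI of [1] by the number of times that each joint type occurs in the data. This also removes the need to estimate the rate.

### Related Work

The expectation form of MPI is the multiterminal secret-key capacity of Csiszár and Narayan [3], also called shared information. Chan et al. [4] used it to cluster random variables, building on the principal lattice of partitions [5]. Raman and Varshney [6] used partition information for universal image clustering.

The closest linking result is that of Wang and Hu [7]. They show that shared information governs the recovery of a planted matching between views that each contain every object once. Our Theorem 3(c) is the counterpart for Poisson cluster sizes. Our Theorem 2 concerns individual realized pairs and arbitrary channels. It therefore also covers $N\ll M$, where exponentially rare clusters matter. Other work treats error exponents for clustering noisy reads [8] and the estimation of Gaussian centers from at least $M$ samples [9].

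On the detection side, noiseless collisions are well understood in distribution testing [10], [11]. Thresholds have also been studied for Gaussian mixtures with a fixed number of clusters [12] and for two correlated databases [13]. We know of no earlier characterization for general noisy clusters.

Our detection converse adapts the semigroup method of Poisson approximation [14], [15]. The linking converse controls a polynomial through its partial expectations, in the spirit of [16]. The universal test is a classifier two-sample test [17], and Theorem 4(a) uses the criterion of the low-degree method [18].

## II. Preliminaries

### A. Problem Setting

The codewords $X_1,\dots,X_M$ are i.i.d. on a finite set, and $W$ is a channel from that set to a finite set $\Omega$. Each sample $Y_1,\dots,Y_N$ is obtained by drawing a uniform label and passing the corresponding codeword through $W$, independently given the codebook. Limits are taken as $M\to\infty$. The alphabets, codeword law and channel may vary arbitrarily with $M$. Logarithms are natural, and $(N)_k=N(N-1)\cdots(N-k+1)$.

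A *cluster* is the set of samples with a given label. A *tuple* of samples is an ordered list of distinct samples, and it is *pure* if it lies in one cluster. The values of a pure tuple have law
$$P(y_1,\dots,y_k)=\mathbb E\prod_{j=1}^kW(y_j|X_1).$$
We remove from $\Omega$ all points with $P(y)=0$.

In the **memoryless model**, a codeword has $n$ i.i.d. letters with a fixed law, $W$ consists of $n$ uses of a fixed DMC, $\Omega\subseteq\mathcal Y^n$, and $M=\lceil e^{nR}\rceil$. We assume $R>0$ and $I(X;Y)>0$. Let $p_k$ be the single-letter law of $k$ outputs that share an input. Let $D^{(k)}_\alpha$ be the Rényi divergence of order $\alpha$ of $p_k$ from $p_1^{\otimes k}$. A rule is *universal* if it uses only the samples, $n$ and $\mathcal Y$.

### B. Performance Evaluation

*Definition 1:* A **test** decides between the model above, $H_1$, and the hypothesis $H_0$ that the samples are i.i.d. with law $P(y)$. It is *reliable* if both error probabilities tend to zero, and *powerless* if their sum tends to one.

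We write $\mathbb E_0$ and $\mathbb E_1$ for the two expectations.

*Definition 2:* A **linker** outputs a set of pairs of samples, called links. A pair is *true* if it lies in one cluster. The linker is *sound* if the fraction of its links that are false tends to zero in probability. Any fraction of an empty set is taken to be zero.

### C. Minimum Partition Information and the Birthday Sum

*Definition 3:* For a set $T$ of at least two samples, with values $y_T$, the **MPI** is
$$\mu(T)=\min_{\pi}\frac1{|\pi|-1}\log\frac{P(y_T)}{\prod_{B\in\pi}P(y_B)},\tag{1}$$
where $\pi$ ranges over partitions of $T$ into at least two blocks. Set $\mu(T)=-\infty$ if $P(y_T)=0$.

The *strength* of a true pair is the largest $\mu(T)$ over subsets $T$ of its cluster that contain it. The pair is **$\epsilon$-strong** if its strength is at least $(1+\epsilon)\log M$, and **$\epsilon$-weak** if its strength is less than $(1-\epsilon)\log M$.

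*Definition 4:* For $y\in\Omega^k$ put
$$r_k(y)=\frac{P(y_1,\dots,y_k)}{M^{k-1}P(y_1)\cdots P(y_k)}.$$
The **birthday sum** of order $K$ is
$$\Phi(N)=\sum_{k=2}^KN^k\,\mathbb E_0\min\{r_k,r_k^2\},\tag{2}$$
where $r_k$ is evaluated at $k$ independent samples.

For a noiseless channel with uniform codewords, the first term of (2) is $N^2\min\{1/M,|\Omega|/M^2\}$. For $|\Omega|\ge M$ this is the classical birthday bound.

### D. Statement of Results

*Theorem 1 (Detection):* Fix $\delta\in(0,1)$ and an integer $K\ge1/\delta$, and let $N\le M^{1-\delta}$. If $\Phi(N)\to0$, every test is powerless. If $\Phi(N)\to\infty$, a reliable test exists.

Since $\Phi$ has nonnegative coefficients and no constant term, the two cases are $N/N^*\to0$ and $N/N^*\to\infty$, where $\Phi(N^*)=1$.

*Theorem 2 (Linking):* Fix $\lambda>0$, $\epsilon\in(0,1)$ and $K\ge2$, and let $N\le\lambda M$. Call a cluster *small* if it has at most $K$ samples.

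(a) For every linker, the fraction of its links that are $\epsilon$-weak true pairs in small clusters tends to zero in probability.

(b) Link all pairs inside every set $T$ with $2\le|T|\le K$ and $\mu(T)\ge(1+\epsilon)\log M$. This linker is sound, and it outputs every $\epsilon$-strong pair in a small cluster.

(c) In the memoryless model, a single universal linker is sound and, with probability tending to one, outputs every $\epsilon$-strong pair in a small cluster. It does not depend on $\lambda$, $\epsilon$ or $K$.

If $N\le M^{1-\delta}$ and $K\ge1/\delta$, all clusters are small with probability tending to one, since $N^{K+1}/M^K\to0$.

For the memoryless model define
$$s_k(\rho)=\frac{(1+\rho)(k-1)R-\rho D^{(k)}_{1+\rho}}k,\qquad R_k=\frac{D_1^{(k)}}{k-1},$$
$$S_{\rm det}=\inf_{k\ge2}\ \max_{0\le\rho\le1}s_k(\rho),\qquad S_{\rm link}=\inf_{k\ge2}\ \sup_{\rho\ge0}s_k(\rho).$$

*Theorem 3 (Memoryless thresholds):* Consider the memoryless model, with $N=\lceil e^{nS}\rceil$ in (a) and (b).

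(a) At every rate, $S_{\rm det}<R$. If $S<S_{\rm det}$, every test is powerless. A single universal test is reliable whenever $S>S_{\rm det}$.

(b) Let $S<R$. If $S<S_{\rm link}$, the fraction of true links of every linker tends to zero in probability. If $S>S_{\rm link}$ and $(k-1)R\ne D^{(k)}_\infty$ for all $k\ge2$, the sound universal linker has a nonempty output with probability tending to one.

(c) The sequence $R_k$ is nondecreasing, from $R_2=I(Y_1;Y_2)$ to the limit $I(X;Y)$. Let $N/M\to\lambda\in(0,\infty)$, let $R$ differ from every $R_k$, and put $k^*=\inf\{k:R_k>R\}$. The fraction of all true pairs found by the universal linker tends in probability to
$$\Pr\{2+\mathrm{Poisson}(\lambda)\ge k^*\}.$$
No sound linker finds an asymptotically larger fraction.

*Theorem 4 (Similarities of bounded order):* For every $m\ge2$ there is a memoryless model with binary alphabets and $R<I(X;Y)$, and an $S<R$, with the following properties at $N=\lceil e^{nS}\rceil$. The universal test is reliable, and the universal linker has a nonempty output with probability tending to one. Nevertheless, for some $c>0$ and all large $n$:

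(a) If $U$ is the sum of any function $\Omega^m\to\mathbb R$ over all $m$-tuples of samples, then $|\mathbb E_1U-\mathbb E_0U|\le e^{-cn}\sqrt{\operatorname{Var}_0U}$.

(b) For $2\le j\le m$ and any $\mathcal A\subseteq\Omega^j$, the expected number of pure tuples in $\mathcal A$ is at most $e^{-cn}$ times the square root of the expected number of impure ones.

## III. Scheme Description and Performance

The argument has three parts.

1) Secs. III-A and III-B prove Theorem 1.
2) Secs. III-C and III-D prove Theorem 2 and construct the universal linker.
3) Sec. III-E constructs the universal test and proves Theorem 3. Sec. III-F proves Theorem 4.

### A. Detection Converse

In this subsection and the next, the number of samples is Poisson with mean $N$ unless stated otherwise, and the data are represented by their histogram $\xi$. Put $\nu=N/M$ and $\Lambda(y_1,\dots,y_k)=\prod_jNP(y_j)$. For functions on $\Omega^k$ write $\langle u,v\rangle=\sum_y\Lambda(y)u(y)v(y)$, with norm $\|u\|$.

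Under $H_0$, $\xi$ is a Poisson process of intensity $\Lambda$. Under $H_1$ it is a sum of $M$ i.i.d. clusters, the $i$th being Poisson with intensity $\nu W(\cdot|X_i)$ given $X_i$.

Replace the number of codewords by a Poisson variable of mean $M$, keeping $\nu$ fixed, and call the result the *cluster process*. This changes the law of $\xi$ by at most $\nu$ in total variation. Indeed, only the number of nonempty clusters changes, and $\mathrm{Bin}(M,p)$ is within $p$ of $\mathrm{Poisson}(Mp)$ [19].

The expected number of pure $k$-tuples with value $y$ is
$$\kappa_k(y)=M\nu^kP(y)=r_k(y)\Lambda(y).$$
Hence the $k$th term of $\Phi(N)$ equals $\kappa_k\{r_k>1\}+\|r_k\mathbf 1_{r_k\le1}\|^2$. Also $r_1=1$ and
$$\sum_{y_k}\Lambda(y_k)\,r_k(y_1,\dots,y_k)=\nu\,r_{k-1}(y_1,\dots,y_{k-1}).\tag{3}$$

Write $\nabla_yF(\xi)=F(\xi+\delta_y)-F(\xi)$, and $\nabla^k_y=\nabla_{y_1}\cdots\nabla_{y_k}$ for $y\in\Omega^k$. The Fock space identity [20, Ch. 18] states that, for a Poisson process of any finite intensity and any bounded $F$,
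$$\mathbb EF^2=\sum_{k\ge0}\frac1{k!}\|\mathbb E\nabla^kF\|^2,\tag{4}$$
where the norms are taken with respect to that intensity.

The idea of the converse is that clusters of size one form a Poisson background, which smooths out the larger clusters.

*Lemma 5:* If $\nu\le\log2$, the total variation distance between the cluster process and $H_0$ is at most
$$\sum_{k=2}^K\left(\frac{2^k}{k!}\kappa_k\{r_k>1\}+\frac{2^{k/2}}{\sqrt{k!}}\|r_k\mathbf 1_{r_k\le1}\|\right)+M\sum_{k>K}\frac{(2\nu)^k}{k!}.$$

*Proof:* Fix $F$ with values in $[0,1]$. For $t\in[0,1]$, let $\xi_t$ be the sum of $\mathrm{Poisson}(tM)$ clusters and an independent Poisson process of intensity $(1-t)\Lambda$. If $\zeta$ is one more independent cluster, differentiating the Poisson weights gives
$$\frac d{dt}\mathbb EF(\xi_t)=M\,\mathbb E[F(\xi_t+\zeta)-F(\xi_t)]-\sum_{y\in\Omega}\Lambda(y)\,\mathbb E\nabla_yF(\xi_t).$$

Adding $\zeta$ applies the operator $\prod_{y\in\zeta}(1+\nabla_y)$. Expand this product and average over $\zeta$. The series converges absolutely because $|\nabla^kF|\le2^k$. Its first-order term cancels the last sum, leaving
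$$\frac d{dt}\mathbb EF(\xi_t)=\sum_{k\ge2}\frac1{k!}\langle r_k,\mathbb E\nabla^kF(\xi_t)\rangle.\tag{5}$$

For $k>K$, and on the sets $\{r_k>1\}$, use $|\nabla^kF|\le2^k$.

For the remaining terms, note that the clusters of size one and the added points together form a Poisson process of intensity $(te^{-\nu}+1-t)\Lambda\ge\Lambda/2$. It is independent of the larger clusters. Thus $\xi_t$ is a Poisson process of intensity $\Lambda/2$ plus an independent remainder. Average $F$ over the remainder and apply (4) with intensity $\Lambda/2$. In the norm of $\Lambda$, this gives
$$\|\mathbb E\nabla^kF(\xi_t)\|^2\le2^kk!.$$
Apply Cauchy–Schwarz in (5) and integrate over $t$. ∎

Now consider exactly $N$ samples, with $\Phi(N)\to0$. We may assume $N\to\infty$, since boundedly many samples have distinct labels with probability tending to one. A Poisson sample of mean $2N$ then contains $N$ samples with probability tending to one. We have $\Phi(2N)\le2^K\Phi(N)\to0$ and $M(2N/M)^{K+1}\to0$. Lemma 5 therefore proves the first half of Theorem 1.

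### B. Detection Rule

The test is built in two steps. We obtain a constant advantage at the critical sample size, and then repeat the test on separate batches.

For $u:\Omega^k\to\mathbb R$, define the compensated sum
$$J_k(u)=\sum_{B\subseteq\{1,\dots,k\}}(-1)^{k-|B|}\sum_{y_B}\sum_{y_{B^c}}\Lambda(y_{B^c})\,u(y).$$
Here $y_B$ runs over tuples of samples and $y_{B^c}$ over $\Omega^{k-|B|}$. For symmetric $g$ and $k\ge1$, we have $\mathbb E_0J_k(g)=0$ and $\mathbb E_0J_k(g)^2=k!\|g\|^2$ [20, Ch. 12]. The product formula [21] states that
$$J_k(g)^2=\sum_{a+b\le k}c_{k,a,b}\,J_{2k-2a-b}(u_{a,b}),\tag{6}$$
where the coefficients depend only on $k,a,b$, and
$$u_{a,b}(z,y,y')=\sum_{x\in\Omega^a}\Lambda(x)\,g(x,z,y)\,g(x,z,y'),\qquad z\in\Omega^b.$$
Every histogram has positive probability under $H_0$, so (6) holds for every histogram.

Call $F$ a *counting test* if $F=\mathbf 1\{U>s\}$, where $U$ is a sum of functions of tuples of at most $K$ samples.

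*Lemma 6:* Suppose $N\le M^{1-\delta}$, $K\ge1/\delta$ and $2^{-K}\le\Phi(N)\le1$. For large $M$ there is a counting test with $\mathbb E_1F-\mathbb E_0F\ge c$, where $c>0$ depends only on $K$. In the memoryless model its summands depend only on joint types.

*Proof:* Since $\nu\to0$, we may replace $H_1$ by the cluster process and assume $e^{-\nu}\ge1/2$. Put
$$A=8K!,\qquad h=\sum_{k=2}^K\kappa_k\{r_k>A\}\le1.$$

*A test for unmistakable groups.* Test whether some tuple of size $2\le k\le K$ has $r_k>A$. Under $H_0$ this has probability at most $h/A$. In the cluster process, the number of clusters that are themselves such a tuple is Poisson with mean at least $h/(2K!)$. It is positive with probability at least $h/(4K!)$. The advantage is therefore at least $h/(8K!)$.

It remains to treat $h\le h_0$, for a constant $h_0(K)>0$ that we are free to choose.

*A test for a slight excess.* Call a tuple *tame* if each of its subtuples, including itself, has $r\le A$. Choose $k$ whose term in $\Phi(N)$ is at least $\beta=2^{-K}/K$. Let $g=r_k$ on tame tuples and $g=0$ elsewhere. By (3), the tuples that are not tame have $\kappa_k$-mass at most $2^Kh$. For $h_0\le2^{-K-1}\beta$ it follows that
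$$\beta/2\le\|g\|^2\le A.$$
The upper bound uses $r^2\le A\min\{r,r^2\}$ for $r\le A$. Our statistic is $U=J_k(g)$.

To analyze it, delete every cluster that has more than $K$ points or is not tame. Then add independent Poisson points to restore the intensity $\Lambda$. The expected number of deleted points is at most $Kh+o(1)$. So the data change with probability at most $2Kh+o(1)$.

Let $\tilde r_j\Lambda$ be the intensity of pure $j$-tuples in the modified process. Then $\tilde r_1=1$, and $\tilde r_j=0$ for $j>K$. For $2\le j\le K$ we have $0\le\tilde r_j\le r_j\mathbf 1_{r_j\le A}$, so $\|\tilde r_j\|^2\le A$. Clusters of size exactly $k$ give $\tilde r_k\ge e^{-\nu}g$.

The clusters form a Poisson process, so the intensity of all $j$-tuples is $\Lambda(y)\sum_\pi\prod_{B\in\pi}\tilde r_{|B|}(y_B)$. By inclusion–exclusion, compensation removes the partitions that have a singleton block:
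$$\tilde{\mathbb E}J_j(u)=\sum_{\pi\text{ without singletons}}\Big\langle u,\prod_{B\in\pi}\tilde r_{|B|}\Big\rangle.\tag{7}$$
For $u=g$ all terms are nonnegative, so $\tilde{\mathbb E}U\ge\beta/4$. For $j\le2K$, Cauchy–Schwarz bounds (7) by a constant times $\|u\|$.

Cauchy–Schwarz also gives
$$\|u_{a,b}\|^2\le\sum_z\Lambda(z)\Big(\sum_{x,y}\Lambda(x,y)\,g(x,z,y)^2\Big)^2.$$
The inner sum is at most $A^2$. For $b=0$ it is $\|g\|^2$. For $b\ge1$ it vanishes unless $r_b(z)\le A$, and by (3) it is at most $A\nu^{k-b}r_b(z)$. Hence $\|u_{a,b}\|^2\le A^2\|g\|^2\le A^3$. By (6), both $\tilde{\mathbb E}U^2$ and $\mathbb E_0U^2$ are at most a constant $C=C(K)$.

Clipping $U$ to $[-t,t]$, with $t=16C/\beta$, changes each mean by at most $\beta/16$. Therefore
$$\int_{-t}^t\big(\tilde{\Pr}\{U>s\}-{\Pr}_0\{U>s\}\big)\,ds\ge\beta/8.$$
Some threshold $s$ thus has advantage at least $\beta/(16t)$. Choose $h_0$ so that $2Kh_0$ is at most half of this number. A constant advantage then remains for the unmodified process.

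In the memoryless model, $r_j$, $g$ and the partial sums of $g$ against $\Lambda$ are invariant under a common permutation of the $n$ positions. They are therefore functions of joint types. ∎

Different batches share a codebook, so they are not independent. The next lemma shows that this does no harm.

*Lemma 7:* Let $\mathbf X$ be the codebook of $M$ words. For every $F$ with values in $[0,1]$,
$$\operatorname{Var}\mathbb E_1[F\mid\mathbf X]\le(e^\nu-1)/4.$$

*Proof:* Let $\zeta_i$ be the $i$th cluster. Let $f_i$ be the conditional mean of $F$ given $\mathbf X$ and given that $\zeta_i$ is empty. It does not depend on $X_i$. Put $\Gamma_i=\mathbb E[F\mid\mathbf X,\zeta_i]-f_i$. The Efron–Stein inequality gives
$$\operatorname{Var}\mathbb E[F\mid\mathbf X]\le\sum_i\mathbb E\big(\mathbb E[\Gamma_i\mid\mathbf X]\big)^2.$$
Given $\mathbf X$, the variable $\Gamma_i$ vanishes with probability at least $e^{-\nu}$. By Cauchy–Schwarz,
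$$\big(\mathbb E[\Gamma_i\mid\mathbf X]\big)^2\le(e^\nu-1)\operatorname{Var}(\Gamma_i\mid\mathbf X).$$
The clusters are independent given $\mathbf X$, so the centered $\Gamma_i$ are orthogonal projections of $F$. Their conditional variances sum to at most $\operatorname{Var}(F\mid\mathbf X)\le1/4$. ∎

Now take exactly $N$ samples, with $\Phi(N)\to\infty$. Since $\Phi(1)\to0$, there is a largest power of two $N_0$ with $\Phi(N_0)\le1$. It satisfies $\Phi(N_0)\ge2^{-K}$ and $N/N_0\to\infty$.

Form $\lfloor N/(2N_0)\rfloor$ batches with independent $\mathrm{Poisson}(N_0)$ sizes. The data suffice with probability tending to one. Average the test of Lemma 6 over these batches. They are i.i.d. given the codebook, so by Lemma 7 the average is $\mathbb E_1F+o(1)$ in probability under $H_1$. Under $H_0$ it is $\mathbb E_0F+o(1)$. Comparing it with the midpoint proves Theorem 1.

### C. Linking Converse

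From now on there are exactly $N\le\lambda M$ samples. We begin with a standard property of partitions [4], [5].

*Lemma 8:* Let $P(y_T)>0$, and let $\pi$ maximize $\sum_{B\in\pi}(\theta+\log P(y_B))$ over all partitions of $T$. Every block with at least two elements has $\mu(B)\ge\theta$. Any $s$ blocks, with union $V$, satisfy $P(y_V)\le e^{(s-1)\theta}\prod P(y_B)$.

*Proof:* Neither splitting a block nor merging blocks can increase the sum. ∎

A cluster containing a weak pair can thus be split into a much more likely configuration. However, many different clusters can lead to the same split configuration. The work lies in bounding their total weight for all pairs at once.

*Proof of Theorem 2(a):* The partition $\mathcal P$ into clusters and the sample values have joint law
$$\Pr(\mathcal P,y)=\frac{(M)_{|\mathcal P|}}{M^N}\prod_{B\in\mathcal P}P(y_B).\tag{8}$$
For a collection $\mathcal C$ of blocks with union $V$, put
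$$w(\mathcal C)=\frac{P(y_V)}{M^{|\mathcal C|-1}\prod_{B\in\mathcal C}P(y_B)}.$$
Call $\mathcal C$ *light* if every subcollection of at least two blocks has $w\le M^{-\epsilon}$.

If samples $i,j$ lie in different blocks, let $Z_{ij}(\mathcal P,y)$ be the sum of $w(\mathcal C)$ over light collections of at most $K$ blocks that include those two. Otherwise put $Z_{ij}=0$.

Let $G$ be the event that at least $e^{-\lambda}M/2$ labels are unused, so that $\Pr(G)\to1$. Let $E_{ij}$ be the event that $G$ holds and $\{i,j\}$ is an $\epsilon$-weak true pair in a small cluster.

On $E_{ij}$, split that cluster by Lemma 8 with $\theta=(1-\epsilon)\log M$. The resulting collection $\mathcal C$ is light and separates $i$ from $j$. If $\mathcal P'$ is the new partition, then (8) and $G$ give $\Pr(\mathcal P,y)\le C\,w(\mathcal C)\Pr(\mathcal P',y)$ for large $M$, with $C=C(K,\lambda)$. Since $(\mathcal P',\mathcal C)$ determines $\mathcal P$,
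$$\Pr(E_{ij}\mid Y^N)\le C\,\mathbb E[Z_{ij}\mid Y^N].\tag{9}$$

We claim that for each fixed positive integer $q$,
$$\mathbb EZ_{ij}^q=O(M^{-q\epsilon}).\tag{10}$$
Condition on $\mathcal P$, so that the values in different blocks are independent. Expand $Z_{ij}^q$ as a sum over $\mathcal C_1,\dots,\mathcal C_q$. Let $\mathcal C'$ consist of the blocks of $i$ and $j$, together with the blocks of $\mathcal C_q$ that occur in earlier collections. Let $s$ be the number of other blocks in $\mathcal C_q$.

Weaken the requirement that $\mathcal C_q$ be light to $w(\mathcal C')\le M^{-\epsilon}$. Averaging over the values of the $s$ new blocks turns $w(\mathcal C_q)$ into $M^{-s}w(\mathcal C')$. There are at most $N^s$ choices of new blocks and at most $2^{qK}$ choices of $\mathcal C'$. The sum over $\mathcal C_q$ therefore contributes a factor of at most
$$2^{qK}M^{-\epsilon}\sum_{s\le K}\lambda^s.$$
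Repeating this for $\mathcal C_{q-1},\dots,\mathcal C_1$ proves (10).

By (9), (10) and Jensen's inequality,
$$\mathbb E\max_{i,j}\Pr(E_{ij}\mid Y^N)=O(N^{2/q}M^{-\epsilon}),$$
which tends to zero for $q>2/\epsilon$. The expected fraction of links $\{i,j\}$ for which $E_{ij}$ holds is at most this quantity, for any linker. ∎

### D. Linking Rule

The labels of a $k$-tuple induce a partition $\pi$ of its positions, called its *pattern*. The expected number of tuples with pattern $\pi$ and value $y$ is
$$a_\pi(y)=(N)_k\,(M)_{|\pi|}\,M^{-k}\prod_{B\in\pi}P(y_B).\tag{11}$$
Write $a(y)$ for the pure pattern. Then $a_\pi(y)\le\prod_{B\in\pi}a(y_B)$.

*Lemma 9:* The following hold.

(i) The number $V$ of pure $k$-tuples in a fixed subset of $\Omega^k$ satisfies $\operatorname{Var}V\le(Ck)^k\,\mathbb EV$, where $C=C(\lambda)$.

(ii) With probability tending to one, the following holds for every family of tuples of sizes $2$ to $K$. If the family has at most $\eta$ impure tuples per pure one, then linking all pairs within its tuples gives at most $2\eta K^3(\log M)^K$ false links per true link.

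*Proof:* (i) Two pure tuples with different labels use independent codewords. Such pairs contribute at most $(\mathbb EV)^2$ to $\mathbb EV^2$. Given one pure tuple and its values, its cluster has size $k+\mathrm{Bin}(N-k,1/M)$. The expected number of $k$-tuples in that cluster is at most $(Ck)^k$.

(ii) With probability tending to one, no cluster has more than $\log M$ samples. A true link then forms the first two entries of at most $2K(\log M)^K$ pure tuples. An impure tuple creates at most $K^2$ false links. ∎

*Proof of Theorem 2(b):* Fix $k\le K$, and let $v$ be the expected number of accepted pure $k$-tuples. By (1) and (11), the expected number of accepted impure ones is at most $K^KM^{-\epsilon}v$.

The following statements hold with probability tending to one. If $v\le M^{\epsilon/2}$, no impure $k$-tuple is accepted. Otherwise at least $v/2$ pure tuples are accepted, by Lemma 9(i), and at most $M^{-\epsilon/2}v$ impure ones. Lemma 9(ii) gives soundness. Strong pairs in small clusters are linked by definition. ∎

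For the universal rules, put $K_n=\lfloor\log\log n\rfloor$ and $\Delta=\lceil e^{\sqrt n}\rceil$. Tuples of at most $K_n$ outputs have $\exp((\log n)^{O(1)})$ possible joint types.

For a joint type $Q$, let $\mathcal T_Q$ be its type class and $N_Q$ the number of tuples of samples with that type. Define
$$\hat a(y)=N_Q/|\mathcal T_Q|,\qquad y\in\mathcal T_Q.$$

*Definition 5:* The **calibrated MPI** $\hat\mu(T)$ is given by (1) with $\hat a$ in place of $P$. The **universal linker** joins all pairs inside every set $T$ with $2\le|T|\le K_n$ and $\hat\mu(T)\ge n^{2/3}$.

*Remarks:*

1) The type class sizes contribute $n$ times the empirical partition information of [1], up to $o(n)$.
2) The counts $N_Q$ take the place of the unknown rate. They also account for the unknown probabilities of atypical outputs.

*Proof of Theorem 2(c):* Let $N_{Q,\pi}$ count the tuples of type $Q$ and pattern $\pi$. With probability tending to one, the following hold for all types of order at most $K_n$, all patterns and all $y\in\mathcal T_Q$:
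$$N_{Q,\pi}\le\Delta\,|\mathcal T_Q|\,a_\pi(y),\tag{12}$$
$$\hat a(y)\ge a(y)/\Delta\quad\text{if a pure tuple of type $Q$ occurs.}\tag{13}$$
Inequality (12) follows from Markov's inequality. Inequality (13) is automatic when $|\mathcal T_Q|a(y)\le\Delta$, and otherwise follows from Lemma 9(i) and Chebyshev's inequality. Each failure probability is $\Delta^{-1+o(1)}$, so a union bound applies.

For soundness, let $Q$ be an accepted type and $\pi$ an impure pattern that occurs with it. Each block of $\pi$ then occurs as a pure tuple. By (12), (13) and acceptance,
$$N_{Q,\pi}\le\Delta^{K_n+1}|\mathcal T_Q|\prod_{B\in\pi}\hat a(y_B)\le\Delta^{K_n+1}e^{-n^{2/3}}N_Q.$$
Sum over the at most $K_n^{K_n}$ patterns. For large $n$ there are at most $e^{-n^{2/3}/2}$ accepted impure tuples per accepted pure one, and Lemma 9(ii) applies.

Next let $T$ be pure, with $|T|\le K$ and $\mu(T)\ge(1+\epsilon)\log M$. By (11), every partition $\pi'$ of $T$ into at least two blocks satisfies
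$$\prod_{B\in\pi'}a(y_B)\le K^KM^{-\epsilon}a(y_T).$$
Fix such a partition $\pi$. Apply (12) to all patterns of each of its blocks, and then (13) to $T$. This gives
$$\prod_{B\in\pi}\hat a(y_B)\le\Delta^K\sum_{\pi'\text{ refining }\pi}\ \prod_{B\in\pi'}a(y_B)\le K^{2K}\Delta^{K+1}M^{-\epsilon}\,\hat a(y_T).$$
Thus $\hat\mu(T)\ge(\epsilon nR-O(\sqrt n))/K$, and $T$ is accepted for large $n$. ∎

### E. Memoryless Thresholds

*Definition 6:* The **universal test** considers each positive integer $j\le n^2$ with $2^{j+2}\Delta\le N$.

1) Cut $2\Delta$ batches from the data, with independent $\mathrm{Poisson}(2^j)$ sizes. Skip $j$ if the data run out.
2) In the last $\Delta$ batches, scramble each sample by its own uniform permutation of the $n$ positions.
3) Represent each batch by its vector of counts $(N_Q)$, over joint types of order at most $K_n$.

Declare $H_1$ if, for some $j$ and some halfspace, the fractions of original and scrambled batches in that halfspace differ by more than $\Delta^{-1/4}$.

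*Proof of Theorem 3(a):* For a law $Q$ on $\mathcal Y^k$ supported within the support of $p_k$, put
$$\iota(Q)=\mathbb E_Q\log(p_k/p_1^{\otimes k})-(k-1)R.$$
By the method of types, the $k$th term of $\Phi(N)$ has exponent
$$\max_Q\min_{0\le\rho\le1}\big[kS-D(Q\|p_1^{\otimes k})+(1+\rho)\iota(Q)\big].$$
The bracket is concave in $Q$ and affine in $\rho$. Exchanging the extrema and maximizing over $Q$ gives $k(S-\max_{0\le\rho\le1}s_k(\rho))$.

We have $p_2\ne p_1^{\otimes2}$. Indeed, $p_2(y,y)-p_1(y)^2$ is the variance of $p_{Y|X}(y|X)$, which is positive for some $y$. Hence $s_2(\rho)<R$ on $[0,1]$, and $S_{\rm det}<R$. Since $s_k(0)\to R$, the infimum defining $S_{\rm det}$ is attained. Theorem 1 now gives the converse.

Under $H_0$, scrambling preserves the law of the samples, so the $2\Delta$ batches are i.i.d. The count vectors have dimension $d=\Delta^{o(1)}$, and halfspaces have VC dimension $d+1$. The two-sample VC inequality [22] bounds the false alarm probability for each $j$ by
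$$2(2\Delta+1)^{d+1}e^{-\sqrt\Delta/2}.$$
The sum over $j$ tends to zero.

Under $H_1$ with $S>S_{\rm det}$, fix $\delta>0$ with $(1-\delta)R>S_{\rm det}$. Take $K\ge1/\delta$ large enough to include a minimizing $k$. The batch size $N_0$ of Sec. III-B is $e^{n(S_{\rm det}+o(1))}$, so it is among those tried. The test $F$ of Lemma 6 is the indicator of a halfspace of count vectors. By Lemma 7, its frequency on the original batches is $\mathbb E_1F+o(1)$ in probability.

Given the codebook, a scrambled sample has a law $\bar P$ that is uniform on each output type class $\mathcal T$. Therefore
$$\mathbb E\,\chi^2(\bar P\|P)=\sum_{\mathcal T}\frac{\operatorname{Var}W(\mathcal T|X_1)}{M\,P(\mathcal T)}\le\frac{(n+1)^{|\mathcal Y|}}M.$$
The expected conditional relative entropy of a scrambled batch from $H_0$ is at most $N_0$ times this, which tends to zero. The frequency of $F$ on the scrambled batches is thus $\mathbb E_0F+o(1)$ in probability. The two frequencies differ by a constant, and the test declares $H_1$. ∎

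*Proof of Theorem 3(b):* As $S<R$, we may fix $K$ so that all clusters are small with probability tending to one. Put $L(y)=\log\big(P(y)/\prod_jP(y_j)\big)$.

Suppose $S<S_{\rm link}$. For each $2\le k\le K$ choose $\rho\ge0$ with $S<s_k(\rho)$. By Chernoff's bound, the expected number of pure $k$-tuples with $L\ge(k-1)(1-\epsilon)\log M$ is at most
$$N^kM^{1-k}\,M^{-\rho(k-1)(1-\epsilon)}\,e^{n\rho D^{(k)}_{1+\rho}}.$$
For small $\epsilon$ this tends to zero. Since $\mu(T)\le L(y_T)/(|T|-1)$, all true pairs are $\epsilon$-weak with probability tending to one. Theorem 2(a) applies.

Suppose $S>S_{\rm link}$, and choose $k$ with $\sup_\rho s_k(\rho)<S$. Finiteness of the supremum and the assumption on $R$ give $(k-1)R<D_\infty^{(k)}$. For $x<D^{(k)}_\infty$, Cramér's theorem shows that a pure tuple has $L\ge nx$ with probability
$$\exp\Big(-n\sup_{\rho\ge0}\rho\big(x-D^{(k)}_{1+\rho}\big)+o(n)\Big),$$
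and this exponent is continuous in $x$. So for small $\epsilon$, the expected number of pure $k$-tuples with $L>(k-1)(1+\epsilon)\log M$ tends to infinity. By Lemma 9(i), one exists with probability tending to one.

Apply Lemma 8 to that tuple with $\theta=(1+\epsilon)\log M$. The partition into singletons is not optimal, so some block has MPI at least $\theta$. An $\epsilon$-strong pair therefore exists, and Theorem 2(c) applies. ∎

*Proof of Theorem 3(c):* For single-letter outputs that share an input,
$$D_1^{(k)}=\sum_{j=1}^{k-1}I(Y_{j+1};Y_1,\dots,Y_j)=kI(X;Y)-I(X;Y_1,\dots,Y_k).\tag{14}$$
The summands are nondecreasing and the last term is at most $H(X)$. This proves the claims about $R_k$.

Monotonicity gives $D_1^{(b)}\le(b-1)R_k$ for $b\le k$. Hence $D_1^{(k)}-\sum_{B\in\pi}D_1^{(|B|)}\ge(|\pi|-1)R_k$, with equality for the partition into singletons. By the law of large numbers, $\mu(T)/n\to R_{|T|}$ in probability for a pure set of fixed size.

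Fix $K$ and take $\epsilon$ small. In all but $o(M)$ clusters of size $k\le K$, every pair is $\epsilon$-strong if $k\ge k^*$ and $\epsilon$-weak if $k<k^*$. There are $(\lambda^2/2+o(1))M$ true pairs, and the fraction in clusters of size $k$ tends to $e^{-\lambda}\lambda^{k-2}/(k-2)!$. A sound linker has $O(M)$ links, so by Theorem 2(a) it finds only $o(M)$ of these weak pairs. The universal linker finds all the strong ones. Let $K\to\infty$. ∎

### F. Similarities of Bounded Order

The example uses sparse codewords. Their fixed-order dependences are quadratic in the sparsity, while their mutual information is linear in it.

*Proof of Theorem 4:* Take the binary symmetric channel with crossover probability $1/4$ and a $\mathrm{Bernoulli}(\tau)$ input. As $\tau\to0$, we have $I=I(X;Y)=\Theta(\tau)$. For $j\le m$, both $p_j$ and $p_1^{\otimes j}$ are within $O_m(\tau)$ of one fixed positive law. Hence $D_2^{(j)}=O_m(\tau^2)$.

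Choose $R\in(I/4,I/2)$ outside the countable set excluded in Theorem 3(b). Put
$$k=\lceil2H(X)/I\rceil=O(\log(1/\tau)),\qquad S=\Big(1-\frac1{2k}\Big)R.$$
By (14), $D^{(k)}_{1+\rho}\ge D_1^{(k)}\ge kI/2>(k-1)R$ for all $\rho\ge0$. Therefore
$$S_{\rm det}\le S_{\rm link}\le s_k(0)=(1-1/k)R<S,$$
and both universal rules succeed.

The gap $R-S$ is at least a constant times $\tau/\log(1/\tau)$. Fix $\tau$ so small that it exceeds $D_2^{(j)}$ for every $j\le m$. Then for $2\le j\le m$,
$$\gamma_j^2:=N^j\,\mathbb E_0r_j^2\le2^j\exp\Big(n\big[D_2^{(j)}-j(R-S)\big]\Big),$$
which is exponentially small.

For (a), the Hoeffding decomposition under $H_0$ writes $U-\mathbb E_0U$ as a sum, over $1\le j\le m$ and all $j$-tuples, of symmetric functions $g_j$ with mean zero in each argument. Moreover,
$$\operatorname{Var}_0U=\sum_jj!\,(N)_j\,\mathbb E_0g_j^2.$$
Expand $\mathbb E_1g_j$ over patterns as in (11). Patterns with a singleton block contribute zero. Cauchy–Schwarz on the others gives
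$$(N)_j\,|\mathbb E_1g_j|\le\sqrt{(N)_j\,\mathbb E_0g_j^2}\sum_{\pi\text{ without singletons}}\ \prod_{B\in\pi}\gamma_{|B|}.$$
Summing over $j$ proves (a).

For (b), the expected number of pure tuples in $\mathcal A$ is
$$(N)_j\,\mathbb E_0[r_j\mathbf 1_{\mathcal A}]\le\gamma_j\sqrt{(N)_j\,{\Pr}_0(\mathcal A)}.$$
For large $n$, tuples with $j$ distinct labels contribute at least $(N)_j\Pr_0(\mathcal A)/2$ to the expected impure count. ∎

## IV. Remarks

With few samples per cluster, partition information determines both when structure becomes visible and which samples can be grouped. The finest partition governs detection, and the minimum over partitions governs linking. In the memoryless model, ignorance of the channel and the rate costs nothing in either threshold.

The formulas for $S_{\rm det}$ and $S_{\rm link}$ differ only in the range of $\rho$, as the random coding and sphere packing exponents do. The difference can be large. Since $D^{(k)}_\infty\le(k-1)\log(1/p_{\min})$, where $p_{\min}$ is the smallest positive output probability, $S_{\rm link}$ is infinite for $R>\log(1/p_{\min})$. At such rates, for $S_{\rm det}<S<R$, the observer can be certain that repetitions are present and cannot point to one.

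Theorem 4 confirms the advantage of larger groups suggested in [1], for sums of similarities and for rules that judge each tuple by its own values. It does not exclude procedures that combine many pairwise scores nonlinearly, since these can imitate a score of higher order.

The results do not cover pairs whose strength is $(1+o(1))\log M$, linking when $N/M\to\infty$, or detection for general channels when $N=M^{1-o(1)}$. The universal rules assume a known blocklength and examine about $N^{K_n}$ tuples. Whether the same thresholds can be reached with much less computation remains open.
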